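# Uniform and Reversed Rankings under Neutral to the Right Processes

Claude

*Autonomous unpublished manuscript*

A sample from a neutral to the right (NTR) process contains ties, and the blocks of tied observations are ranked by their values. We ask when all rankings of the blocks are equally likely. The processes considered have no drift, no fixed atoms and no hazard jumps of size one, and their Lévy measures may depend on time in an arbitrary way. Within this class the ranking is uniform only for the Dirichlet process and for the beta $(-\alpha,\alpha)$ process, whose range is the zero set of a Bessel bridge. We also ask when the reversed ranks of one such process can be distributed as the ranks of another. If both have Lévy densities and satisfy a comparability condition on their small jumps, the same two families are the only solutions. Under these conditions, the classical characterization of the Dirichlet process by neutrality in both directions gains exactly one new family when time may be changed at random.

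*AMS 2020 subject classifications.* Primary 60G09, 62E10; secondary 60G51, 62F15.

*Keywords and phrases.* Bayesian nonparametrics, Bessel bridge, Composition structures, Dirichlet process, Neutral to the right processes.

## 1 Introduction

Doksum (1974) introduced the neutral to the right priors, the random distribution functions $F$ for which $-\log(1-F)$ has independent increments. A sample $T_1,\dots,T_n$ from a purely atomic $F$ may contain ties. What survives an increasing transformation of the data is a partition $\mathbf p$ of $\{1,\dots,n\}$ into $n(\mathbf p)$ blocks of equal values, together with a ranking $\mathbf m$ of these blocks. James (2005, section 5) found the joint law of $(\mathbf m,\mathbf p)$. His formulae show that the ranking is what makes these priors hard to use: the exchangeable partition probability function (EPPF) is a sum over $n(\mathbf p)!$ rankings, and the prediction rules depend on $\mathbf m$.

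In two of his examples the difficulty disappears, because all rankings are equally likely given $\mathbf p$. One is the Dirichlet process of Ferguson (1973). The other is the beta $(-\alpha,\alpha)$ process, whose closed range is the zero set of a Bessel bridge of dimension $2-2\alpha$ [see Pitman (1997) and Gnedin and Pitman (2005)]. The Lévy measure varies with time in the first example and is constant in the second. One might expect other forms of time dependence to give further examples.

This article shows that there are none. Throughout, NTR processes have no drift, no fixed atoms and no hazard jumps of size one. With no further assumption, Theorem 2 says that uniform ranking characterizes these two families. It is deduced from a result about a much weaker symmetry. Suppose that one statistician puts an NTR prior on the law of $T$, and another puts a possibly different NTR prior on the law of $1/T$. Can they agree on the probability of every event concerning ties and ranks? Theorem 1 says that, for regular priors, they can do so only within the same two families. Here *regular* means that the Lévy measure has a density and that no time interval carries a negligible share of the small jumps (Definition 3.1).

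Two lines of earlier work are closest. Gnedin and Pitman (2005, Theorem 10.1) solved the homogeneous case: the reversible regenerative compositions are those of Bessel bridges and their degenerate limits. See also Gnedin (2010, section 4.5). They allow drift, killing and singular Lévy measures. Their argument rests on the regenerative product formula, which is lost when the Lévy measure depends on time, and their class does not contain the Dirichlet process. On the other side, the Dirichlet distribution and process have been characterized by neutrality in several directions by Darroch and Ratcliff (1971), Fabius (1973), James and Mosimann (1980) and Bobecka and Wesołowski (2007). There all the neutrality properties refer to the same deterministic sets. In our problem the two directions have separate clocks, related by an unknown random time change. We use the functional equation of Darroch and Ratcliff, and the form of densities with beta conditionals found by I. R. James (1975). The versions needed are proved below.

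The outline is as follows. Section 2 describes the ranks and the range of an NTR process. Section 3 shows how time can be recovered from the range. Section 4 treats reversed rankings, by conditioning first on one observation and then on two. Section 5 treats uniform rankings, and section 6 applies the result to spatial NTR processes.

## 2 NTR processes, their ranks and their ranges

Let $\Lambda_0$ be the cumulative hazard of a continuous distribution $F_0$ on $(0,\infty)$. Let $N$ be a Poisson random measure on $(0,1)\times(0,\infty)$ with mean $\rho_t(du)\Lambda_0(dt)$, where $\int u\,\rho_t(du)=1$. By an *NTR process* we mean the random distribution
$$1-F(t)=S(t)=\prod_{(u,x)\in N,\ x\le t}(1-u).$$
It is purely atomic and has infinitely many atoms. Replacing each $T_i$ by $\Lambda_0(T_i)$ almost surely preserves ties and ranks, so we take $\Lambda_0(t)=t$. Put
$$\kappa_t(i,j)=\int u^i(1-u)^j\rho_t(du),\qquad \phi_t(n)=\int\bigl(1-(1-u)^n\bigr)\rho_t(du),$$
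and $e_n(t)=E[S(t)^n]=\exp(-\int_0^t\phi_x(n)\,dx)$. Note that $1\le\phi_t(n)\le n$.

Let $m=(m_1,\dots,m_k)$ be a sequence of positive integers with sum $n$. Write $\pi(m)$ for the probability of a specified ranked partition of $\{1,\dots,n\}$ whose block sizes, from the smallest value to the largest, are $m_1,\dots,m_k$. These probabilities are positive. The ranking is *uniform* if $\pi$ is a symmetric function, that is, if $\pi(\mathbf m\mid\mathbf p)=1/n(\mathbf p)!$ for all $n$ and $\mathbf p$.

Let $\pi_t$ be the same function for the restarted process $1-S(t+\cdot)/S(t)$, with value one on the empty sequence. The Mecke formula for $N$ [see James (2005, Proposition 2)], applied to the first block, gives
$$e_n(t)\pi_t(m)=\int_t^\infty e_n(x)\,\kappa_x(m_1,n-m_1)\,\pi_x(m_2,\dots,m_k)\,dx .$$
Hence $\pi_t(m)$ is locally absolutely continuous in $t$, and for almost every $t$,
$$\frac{d}{dt}\pi_t(m)=\phi_t(n)\pi_t(m)-\kappa_t(m_1,n-m_1)\,\pi_t(m_2,\dots,m_k).\tag{1}$$

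### 2.1 Two examples

The Dirichlet process with total mass $\theta>0$ has
$$\rho_t(du)=\theta e^{-t}u^{-1}(1-u)^{\theta e^{-t}-1}du,\qquad \pi(m)=\frac{\theta^k\,\Gamma(\theta)}{k!\,\Gamma(\theta+n)}\prod_{j=1}^k\Gamma(m_j).\tag{2}$$
The beta $(-\alpha,\alpha)$ process, $0<\alpha<1$, has
$$\rho_t(du)=\frac{u^{-1-\alpha}(1-u)^{\alpha-1}}{\Gamma(\alpha)\Gamma(1-\alpha)}du,\qquad \pi(m)=\frac{\alpha^k\,\Gamma(\alpha)}{\Gamma(\alpha+n)}\prod_{j=1}^k\frac{\Gamma(m_j-\alpha)}{\Gamma(1-\alpha)}.\tag{3}$$
See James (2005, sections 5.2.1 and 5.2.3). Both rankings are uniform. The EPPFs belong to the two-parameter Poisson–Dirichlet family, with parameters $(0,\theta)$ and $(\alpha,\alpha)$. In particular, no two of these processes have the same $\pi$.

### 2.2 The range

The *range* $R$ of $F$ is the closure of $\{F(t):t\ge0\}$. Its *gaps*, the components of $[0,1]\setminus R$, correspond to the points $(u,t)$ of $N$ through
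$$(a,b)=(F(t-),F(t)),\qquad u=\frac{b-a}{1-a}.$$
We call $t$ the *time* of the gap. Let $\Pi_m(R)$ be the sum of $\prod_j(b_j-a_j)^{m_j}$ over all $k$-tuples of distinct gaps listed from left to right. Then $\pi(m)=E[\Pi_m(R)]$. Let $Q_t$ be the law of the range of the process restarted at $t$. We use the uniqueness part of the representation of composition structures.

**PROPOSITION 1.** *(Gnedin (1997)) The law of a random closed Lebesgue-null set $R$, with $\{0,1\}\subset R\subset[0,1]$, is determined by the numbers $E[\Pi_m(R)]$.*

For $x<y$, let $R[x,y]$ be the image of $R\cap[x,y]$ under the increasing affine map of $[x,y]$ onto $[0,1]$. We call it the *shape* of this part of $R$.

Sampling one observation amounts to choosing a gap $(a,b)$ with probability equal to its length. Denote the resulting law by $\mathbb P_1$. A statement that holds $\mathbb P_1$-almost surely holds, with probability one, for every gap. We shall use $\mathbb P_1$ only when the jump times are dense, so that $0<a<b<1$. Put $A=R[0,a]$ and $B=R[b,1]$. The Mecke formula gives the following description.

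> **(M1)** Under $\mathbb P_1$ the time $t$ has density $e^{-t}$. Given $t$, the three variables $(a,A)$, $u$ and $B$ are independent. The law of $a$ is $e^t(1-a)\,\mathbb P\{F(t)\in da\}$, the law of $u$ is $u\rho_t(du)$, and the law of $B$ is $Q_t$.

Below, "is a function of" means "is almost surely equal to a measurable function of".

## 3 Recovering time from the range

For an open time interval $I$, let $N(I,\varepsilon)$ count the points of $N$ with $t\in I$ and $u>\varepsilon$. Let $H(I,\varepsilon)$ be its mean. The jump times are almost surely dense if and only if $H(I,0+)=\infty$ for every $I$.

**Definition 3.1** *An NTR process has* comparable small jumps *if*
$$\limsup_{\varepsilon\downarrow0}\frac{H(I,\varepsilon)}{H((0,t),\varepsilon)}>0\quad\text{for every }t<\infty\text{ and every open interval }I\subset(0,t).\tag{4}$$
*It is* regular *if, in addition, $\rho_t(du)=\rho_t(u)\,du$ for almost every $t$.*

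Every homogeneous process with a Lévy density is regular. So is every process whose density $\rho_t(u)$ lies, for small $u$, between positive constant multiples of a fixed density, uniformly on bounded time intervals. This includes (2), and the beta processes of Hjort (1990) with a positive continuous concentration function on $[0,\infty)$.

**Lemma 3.1** *Suppose that the jump times of $F$ are dense and that (4) holds. Then, under $\mathbb P_1$, the time $t$ is a function of $(a,A)$.*

PROOF. By the strong law for the Poisson process, almost surely $N(I,\varepsilon)\sim H(I,\varepsilon)$ as $\varepsilon\downarrow0$ for all bounded intervals $I$ with rational endpoints.

Take two copies $(N,t)$ and $(N',t')$, each with law $\mathbb P_1$, that are conditionally independent given a common value of $(a,A)$. It suffices to show that $t=t'$ almost surely. The points of $N$ before $t$ and those of $N'$ before $t'$ enumerate the same gaps, in the same order and with the same values of $u$. Since jump times are dense, this correspondence extends to an increasing homeomorphism $h:[0,t]\to[0,t']$ with $N(I,\varepsilon)=N'(h(I),\varepsilon)$.

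Write $I\Subset J$ if the closure of $I$ lies in $J$. For open intervals $I\Subset J\subset(0,t)$, choose rational intervals $K$ and $K'$ with $I\subset K\Subset J$ and $h(K)\subset K'\subset h(J)$. Then
$$H(I,\varepsilon)\le H(K,\varepsilon)\sim N(K,\varepsilon)\le N'(K',\varepsilon)\sim H(K',\varepsilon)\le H(h(J),\varepsilon).\tag{5}$$

Suppose that $t'<t$. Then $h$ can be iterated, and the intervals $J_k=h^k((t',t))$, $k\ge0$, are disjoint. Fix $I\Subset J_0$. For $k\geq1$ choose $I=I_0\Subset I_1\Subset\dots\Subset I_k=J_0$, and apply (5) to each pair $h^j(I_j)\Subset h^j(I_{j+1})$. This gives $\liminf H(J_k,\varepsilon)/H(I,\varepsilon)\ge1$. Summing over $k$ yields $H((0,t),\varepsilon)/H(I,\varepsilon)\to\infty$, contrary to (4). The case $t<t'$ is symmetric. □

REMARK 1. Lemma 3.1 recovers time path by path. Pitman and You (2021) study a related question, whether the law of the range determines the law of the process, for self-similar additive processes of finite rate.

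## 4 Reversed rankings

In this section $F$ and $\tilde F$ are regular NTR processes, and a tilde marks the quantities belonging to $\tilde F$. We assume that
$$\tilde\pi(m_1,\dots,m_k)=\pi(m_k,\dots,m_1)\quad\text{for all }m.\tag{6}$$
By Proposition 1 the two processes can be constructed together so that $\tilde R=1-R$. Each gap $(a,b)$ of $R$ then corresponds to a point $(u,t)$ of $N$ and to a point $(v,s)$ of $\tilde N$, where
$$u=\frac{b-a}{1-a},\qquad v=\frac{b-a}{b}.\tag{7}$$

The set $\tilde R$ has no last gap, so $R$ has no first gap. Hence $H((0,t),0+)=\infty$ for all $t>0$, and (4) shows that the jump times of $F$ are dense. The same holds for $\tilde F$. By Lemma 3.1, $t$ is a function of $(a,A)$ and $s$ is a function of $(b,B)$. Every statement about $F$ has a mirror image for $\tilde F$. For instance, the mirror image of (M1) says that $(b,B)$, $v$ and $A$ are independent given $s$.

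### 4.1 Analysis given one observation

Let $\Delta=\{0<a<b<1\}$. The map $(a,b)\mapsto(u,v)$ in (7) is a diffeomorphism of $\Delta$ onto $(0,1)^2$. We need the equation of Darroch and Ratcliff (1971) without continuity assumptions and with possible zeros.

**Lemma 4.1** *Suppose that*
$$f_1(a)f_2(u)f_3(b)=g_1(b)g_2(v)g_3(a)\quad\text{a.e. on }\Delta,$$
*where the six functions are measurable, finite and non-negative. Suppose that $f_1$ and $g_1$ are positive a.e. and that the two sides do not vanish a.e. Then, almost everywhere, $f_2(u)=c\,u^{z}(1-u)^{w}$ and $g_2(v)=\tilde c\,v^{z}(1-v)^{\tilde w}$, with the same exponent $z$.*

PROOF. Let $U,D,V,E$ be the sets where $f_2,f_3,g_2,g_3$ are positive. Then $1_U(u)1_D(b)=1_V(v)1_E(a)$ a.e. Integration over $a$ gives
$$1_D(b)\int_0^b1_U(u)\frac{1-b}{(1-u)^2}\,du=\int_0^b1_V(1-a/b)\,1_E(a)\,da .$$
Both integrals are continuous in $b$, the second by continuity of dilations in $L^1$. The first is positive for $b>u_0=\operatorname{ess\,inf}U$. Thus $1_D$ is a.e. constant on $(u_0,1)$. The constant is one, since $u<b$ on $\Delta$ and the two sides do not vanish a.e.

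It follows that $1_U(u)=1_V(v)1_E(a)$ a.e. For each $a$ the left side equals one on a non-null set of $b$, so $E$ has full measure. Then $1_U(u)=1_V(v)$ a.e. on $(0,1)^2$. Hence $U$ and $V$ have full measure, and so does $D$.

We may now take logarithms and write
$$\log f_2(u)-\log g_2(v)=\psi_1(a)+\psi_2(b)\quad\text{a.e.}$$
Let $u$ range over a compact subset of $(0,1)$ and $a$ over $[1/4,3/4]$. At fixed $u$, the maps $a\mapsto b$ and $a\mapsto v$ have derivatives bounded away from zero, uniformly in $u$. For large $L$, the set of $a$ at which one of $|\psi_1(a)|$, $|\psi_2(b)|$, $|\log g_2(v)|$ exceeds $L$ therefore has measure less than $1/2$. Hence $\log f_2$ is locally essentially bounded. By symmetry so is $\log g_2$.

Put $y=\log\frac{1-a}{1-b}$ and $\tilde y=\log\frac ba$, and write $\log f_2(u)=\ell(y)$ and $\log g_2(v)=\tilde\ell(\tilde y)$. Applying $-(b-a)^2\partial_a\partial_b$ in the sense of distributions gives
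$$4\sinh^2(y/2)\,\ell''(y)=4\sinh^2(\tilde y/2)\,\tilde\ell''(\tilde y)\quad\text{on }(0,\infty)^2 .$$
Both sides must equal a constant $-z$. The second derivative of $\log(1-e^{-y})$ is $-1/(4\sinh^2(y/2))$, and the result follows. □

**Proposition 4.1** *For almost all $t$ and $s$,*
$$\rho_t(u)\propto u^{-1-\alpha(t)}(1-u)^{\lambda(t)-1},\qquad \tilde\rho_s(v)\propto v^{-1-\tilde\alpha(s)}(1-v)^{\tilde\lambda(s)-1},\tag{8}$$
*with measurable $\alpha,\tilde\alpha<1$ and $\lambda,\tilde\lambda>0$. Moreover $\alpha(t)=\tilde\alpha(s)$, $\mathbb P_1$-almost surely.*

PROOF. The variable $-\log S(t)$ is infinitely divisible, without drift, and has an infinite absolutely continuous Lévy measure. Its support is $[0,\infty)$. Hudson and Tucker (1975) proved that an infinitely divisible law with such a Lévy measure and no Gaussian part has a density that is a.e. positive on its support. So $F(t)$ has an a.e. positive density $d_t$ on $(0,1)$. Likewise $1-\tilde F(s)$ has an a.e. positive density $\tilde d_s$.

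By (M1), the density of $(a,b)$ given $t$ is $e^td_t(a)\,u\rho_t(u)$. Since $s$ is a function of $(b,B)$, and $B$ is independent of $(a,b)$ given $t$, the law of $a$ given $(t,s,b)$ equals its law given $(t,b)$. Its density is therefore proportional to $d_t(a)\,u\rho_t(u)$. In the mirror image, the density of $b$ given $(t,s,a)$ is proportional to $\tilde d_s(b)\,v\tilde\rho_s(v)$.

Consequently, given both times $(t,s)$, the pair $(a,b)$ has a density, and this density can be written in the two forms
$$d_t(a)\,u\rho_t(u)\,f_3(b)=\tilde d_s(b)\,v\tilde\rho_s(v)\,g_3(a).$$
Apply Lemma 4.1. The bounds on the exponents follow from $\int u\rho_t(du)=1$. The exponents are measurable because they are determined by moments. □

Next we condition on the two shapes instead of the two times.

**Lemma 4.2** *Under $\mathbb P_1$, the density of $(a,b)$ given $(A,B)$ is proportional to*
$$a^{\beta-1}(b-a)^{-\alpha}(1-b)^{\gamma-1}\exp\{-\omega\log a\,\log(1-b)\},\tag{9}$$
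*where*
$$\alpha(t)=\alpha,\qquad\lambda(t)=\gamma-\omega\log a,\qquad\tilde\lambda(s)=\beta-\omega\log(1-b).\tag{10}$$
*Here $(\alpha,\gamma,\omega)$ is a function of $A$, and $(\alpha,\beta,\omega)$ is a function of $B$.*

PROOF. Fix $(A,B)$. Then $t=t_a$ depends only on $a$, and $s=s_b$ only on $b$. By (M1) and (8), the density of $b$ given $a$ is proportional to $(b-a)^{-\alpha(t_a)}(1-b)^{\lambda(t_a)-1}$ on $(a,1)$. The density of $a$ given $b$ is proportional to $(b-a)^{-\tilde\alpha(s_b)}a^{\tilde\lambda(s_b)-1}$ on $(0,b)$. Hence $(a,b)$ has an a.e. positive density on $\Delta$. The identity $\alpha(t_a)=\tilde\alpha(s_b)$ now forces both sides to be a constant $\alpha$.

Comparing the two conditional densities shows that $\lambda(t_a)\log(1-b)-\tilde\lambda(s_b)\log a$ is a function of $a$ plus a function of $b$. So, for almost all $a,a',b,b'$ with $\max(a,a')<\min(b,b')$,
$$\frac{\lambda(t_a)-\lambda(t_{a'})}{\log a-\log a'}=\frac{\tilde\lambda(s_b)-\tilde\lambda(s_{b'})}{\log(1-b)-\log(1-b')}.$$
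Both sides equal a constant $-\omega$. This gives (10), and then (9). Finally, $(\alpha,\gamma,\omega)$ can be read from the map $a\mapsto t_a$, which depends on $A$ alone. The statement about $B$ is the mirror image. □

### 4.2 Analysis given two observations

Let $\mathbb P_2$ be the law obtained by sampling two observations and conditioning on $T_1<T_2$. It selects two gaps $(a_1,b_1)$ and $(a_2,b_2)$, with $b_1<a_2$, with weight $\delta_1\delta_2$, where $\delta_i=b_i-a_i$. Let $(u_i,t_i)$ and $(v_i,s_i)$ be the corresponding points of $N$ and $\tilde N$. Write $\alpha_i=\alpha(t_i)$ and $\lambda_i=\lambda(t_i)$, and put
$$A=R[0,a_1],\quad C=R[b_1,a_2],\quad B=R[b_2,1],\quad r=\frac{1-a_2}{1-b_1},\quad W=(a_1,A,C).$$
Since $\delta_1\delta_2=(1-a_1)^2u_1(1-u_1)\,r\,u_2$, the Mecke formula gives the following.

> **(M2)** Under $\mathbb P_2$ the time $t_1$ has a positive density. Given $t_1$, the law of $(t_2,r)$ is $r\,\mathbb P\{S(t_2)/S(t_1)\in dr\}\,dt_2$ on $t_2>t_1$. Given $(t_1,t_2)$, the five variables $(a_1,A)$, $u_1$, $(r,C)$, $u_2$ and $B$ are independent. The densities of $u_1$ and $u_2$ are proportional to $u^{-\alpha_1}(1-u)^{\lambda_1}$ and $u^{-\alpha_2}(1-u)^{\lambda_2-1}$, and $B$ has law $Q_{t_2}$.

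Neutrality of $F$ allows part of $R$ to be dilated about the point $1$, and neutrality of $\tilde F$ allows dilations about $0$. The next lemma says that the two kinds of dilation have no common invariants.

**Lemma 4.3** *A measurable function on $\{0<a_1<b_1<a_2<1\}$ that is a.e. a function of $(a_1,r)$, and also a.e. a function of $(a_1/a_2,b_1/a_2)$, is a.e. constant.*

PROOF. After composing with the arctangent we may assume that the function is bounded. As a distribution it is annihilated by
$$X=a_1\partial_{a_1}+b_1\partial_{b_1}+a_2\partial_{a_2}\quad\text{and}\quad Y=(1-b_1)\partial_{b_1}+(1-a_2)\partial_{a_2},$$
and hence by $YX-XY=\partial_{b_1}+\partial_{a_2}$. The determinant of these three fields is $a_1(a_2-b_1)\neq0$, and the domain is connected. □

**Proposition 4.2** *Under $\mathbb P_2$, the variables $t_1$, $\alpha_2$, $\lambda_2$ and $Q_{t_2}$ are functions of $W$. Moreover*
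$$\mu:=\lambda_1-\lambda_2+\alpha_2>0,\tag{11}$$
*and the law of $r$ given $W$ is beta $(\lambda_2-\alpha_2+1,\ \mu)$.*

PROOF. By Lemma 3.1, $t_1$ is a function of $(a_1,A)$ and $t_2$ is a function of $(W,r,u_1)$. By (M2), $t_2$ is conditionally independent of $u_1$ given $(W,r)$. So $t_2$ is a function of $(W,r)$.

Condition on the three shapes $(A,C,B)$. Until the last paragraph of the proof, "constant" means depending only on them.

*Step 1: the joint density.* Use the coordinates
$$\xi=\frac{(a_1,\delta_1)}{a_2-b_1},\qquad\eta=\frac{(\delta_2,1-b_2)}{a_2-b_1},$$
which range over $(0,\infty)^2\times(0,\infty)^2$. Fixing $\xi$ amounts to fixing $R[0,a_2]$ and the position of the first gap within it. The weight $\delta_1$ is $a_2$ times the relative length of that gap. So the density of $(a_2,b_2)$ given $\xi$ is proportional to $a_2$ times the density (9) for the second gap. In particular $\eta$ has a positive density given $\xi$. In the mirror image, $\xi$ has a positive density given $\eta$. Hence $(a_1,b_1,a_2,b_2)$ has an a.e. positive density $f$.

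Let $(\beta_i,\gamma_i,\omega_i)$ be the parameters of Lemma 4.2 at gap $i$. By that lemma $\alpha_1,\gamma_1,\omega_1$ and $\alpha_2,\beta_2,\omega_2$ are constant. The two conditional densities just described give
$$f=\chi\Bigl(\frac{a_1}{a_2},\frac{b_1}{a_2}\Bigr)\,a_2^{\beta_2-2}\,\delta_2^{-\alpha_2}(1-b_2)^{\lambda_2-1},\tag{12}$$
$$f=\tilde\chi\Bigl(\frac{1-b_2}{1-b_1},\,r\Bigr)\,(1-b_1)^{\gamma_1-2}\,\delta_1^{-\alpha_1}a_1^{\tilde\lambda(s_1)-1},\tag{13}$$
for some positive functions $\chi$ and $\tilde\chi$.

*Step 2: the exponents.* The variable $\lambda_2+\omega_2\log a_1$ is a function of $(a_1,r)$. By (10) it equals $\gamma_2+\omega_2\log(a_1/a_2)$, which is a function of $(a_1/a_2,b_1/a_2)$. By Lemma 4.3 it is constant. Together with the mirror statement, this gives
$$\lambda_2=\text{const}-\omega_2\log a_1,\qquad\tilde\lambda(s_1)=\text{const}-\omega_1\log(1-b_2).\tag{14}$$
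Substitute (14) into (12) and (13). The only term of $\log f$ involving both $a_1$ and $b_2$ is $-\omega_2\log a_1\log(1-b_2)$ in (12), and $-\omega_1\log a_1\log(1-b_2)$ in (13). Taking a mixed difference in these two variables gives $\omega_1=\omega_2$. Since $\lambda_1=\gamma_1-\omega_1\log a_1$, it follows that $\mu$ is constant.

*Step 3: the law of $r$.* Let $g_0(a_1,r)$ be the density of $(a_1,r)$. By (M2), $f$ is the product of $g_0$, the densities of $u_1$ and $u_2$, and the Jacobian $[(1-a_1)(1-b_1)(1-a_2)]^{-1}$. By Step 2, the normalizing constants of the densities of $u_1$ and $u_2$ depend on $a_1$ only. Using $1-a_2=r(1-b_1)$ and $a_2-b_1=(1-r)(1-b_1)$, we obtain
$$f=g(a_1,r)\,\delta_1^{-\alpha_1}(a_2-b_1)^{\mu-1}\delta_2^{-\alpha_2}(1-b_2)^{\lambda_2-1},$$
where $g(a_1,r)=c(a_1)\,g_0(a_1,r)\,r^{\alpha_2-\lambda_2}(1-r)^{1-\mu}$ for some positive function $c$.

Comparison with (12) shows that $g(a_1,r)\,a_1^{1+\mu-\alpha_1-\beta_2}$ is a function of $(a_1/a_2,b_1/a_2)$. By Lemma 4.3 it is constant, so $g$ does not depend on $r$. Thus the density of $r$ given $(W,B)$ is proportional to $r^{\lambda_2-\alpha_2}(1-r)^{\mu-1}$. Its integrability at $1$ gives (11).

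Finally, $(\alpha_2,\lambda_2)$ is a function of $(W,r)$. Given $(W,B)$ it does not vary with $r$, and $r$ has a positive density. It is therefore a function of $W$. The law of $r$ given $(W,B)$ then depends on $W$ alone, so $r$ and $B$ are independent given $W$. By (M2) the law of $B$ given $(W,r)$ is $Q_{t_2}$. Hence $Q_{t_2}$ is a function of $W$. □

### 4.3 The characterization

**THEOREM 1.** *Let $F$ and $\tilde F$ be regular NTR processes, both with $\Lambda_0(t)=t$. The ranks of $\tilde F$ are distributed as the reversed ranks of $F$, in the sense of (6), if and only if $F$ and $\tilde F$ have the same law and this law is that of a Dirichlet process or of a beta $(-\alpha,\alpha)$ process.*

PROOF. Sufficiency follows from (2) and (3). Assume (6). It is enough to show that $F$ has one of the forms (2), (3). The same conclusion then holds for $\tilde F$, and since $\pi$ is symmetric, $\tilde\pi=\pi$ and the two laws agree. Let $D=\{t:\alpha(t)>0\}$.

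*Case 1: $D$ is null.* By (11),
$$\lambda(t_1)>\lambda(t_2)-\alpha(t_2)\ge\lambda(t_2)\quad\text{for almost all }t_1<t_2 .$$
Put $\bar\lambda(t)=\operatorname{ess\,inf}_{(0,t)}\lambda$. The display gives $\bar\lambda\ge\lambda-\alpha$ a.e., while $\bar\lambda\le\lambda$ at every point of approximate continuity of $\lambda$. Hence $\alpha=0$ and $\lambda=\bar\lambda$ a.e. The display also shows that $\bar\lambda$ is strictly decreasing.

Therefore $t_2$ is a function of $\lambda_2$, and so of $W$. Given $(t_1,t_2)$, the law of $r$ is then beta $(\lambda_2+1,\lambda_1-\lambda_2)$, under which $1/r$ has mean $\lambda_1/\lambda_2$. By (M2) the same mean is $e^{t_2-t_1}$. Thus $\lambda(t)=\theta e^{-t}$ a.e. for some $\theta>0$, and (8) becomes (2).

*Case 2: $D$ is not null.* For almost every $t_1\in D$, the set $D\cap(t_1,t_1+\varepsilon)$ is non-null for every $\varepsilon>0$, and Proposition 4.2 holds conditionally on $t_1$. Fix such a $t_1$ and condition on it.

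For almost every $t\in D$, (8) gives $\phi_t(n)/\log n\to\infty$. By (M2), the bound $\phi_t\ge1$ and Fatou's lemma, for all $\varepsilon>0$ and $K<\infty$,
$$E[r^n;\,t_2\ge t_1+\varepsilon]=\int_{t_1+\varepsilon}^\infty\frac{e_{n+1}(t)}{e_{n+1}(t_1)}\,dt\le\exp\Bigl(-\int_{t_1}^{t_1+\varepsilon}\phi_t(n+1)\,dt\Bigr)=o(n^{-K}).\tag{15}$$

Write $t_2=\tau(W,r)$. Let $\Omega$ be the event, determined by $W$, that $\mu\le K$ and that $\tau(W,x)\ge t_1+\varepsilon$ for almost every $x\in(0,1)$. By the beta law of $r$, the sequence $n^KE[r^n\mid W]$ has a limit in $(0,\infty]$ on $\Omega$. Fatou's lemma and (15) show that $\Omega$ has probability zero. Since $K$ and $\varepsilon$ are arbitrary, the essential infimum of $x\mapsto\tau(W,x)$ is almost surely $t_1$.

By Proposition 4.2, $\pi_{\tau(W,x)}$ takes the same value for almost every $x$. By continuity of $t\mapsto\pi_t$, this value is $\pi_{t_1}$. Since $t_2$ has a positive density on $(t_1,\infty)$, we conclude that $\pi_t=\pi_{t_1}$ for all $t>t_1$.

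Apply (1) to the sequence $1^n=(1,\dots,1)$, and use $\kappa_t(1,n-1)=\phi_t(n)-\phi_t(n-1)$. For $n\ge2$ and almost every $t>t_1$,
$$\frac{\phi_t(n-1)}{\phi_t(n)}=1-\frac{\pi_{t_1}(1^n)}{\pi_{t_1}(1^{n-1})}.$$
As $\phi_t(1)=1$, the moments $\kappa_t(1,n-1)$ do not depend on $t>t_1$, and neither does $\rho_t$. We may take $t_1$ arbitrarily close to $t_*=\operatorname{ess\,inf}D$. So $(\alpha,\lambda)$ is a.e. constant on $(t_*,\infty)$, with $\alpha>0$, while $\alpha\le0$ a.e. on $(0,t_*)$.

Because $\alpha(t)=\tilde\alpha(s)$ at every gap, $\tilde F$ also falls under Case 2. So $\tilde\alpha>0$ a.e. on some interval $(s_*,\infty)$. If $t_*>0$, every gap close enough to $0$ would have $t<t_*$ and $s>s_*$, and hence $\alpha(t)\le0<\tilde\alpha(s)$. This is impossible. Thus $t_*=0$ and $F$ is homogeneous.

Now $\mu=\alpha$, and Proposition 4.2 gives $E[r]=(\lambda-\alpha+1)/(\lambda+1)$. By (M2), $E[r]=1/\phi(2)$, and by (8), $\phi(2)=1+\lambda/(\lambda-\alpha+1)$. Equating the two values gives $\lambda=\alpha$, which is (3). □

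The theorem can be restated as a result on neutrality in both directions.

**Corollary 4.1** *Let $F$ be a regular NTR process. There is a random decreasing homeomorphism of $(0,\infty)$, possibly depending on $F$, that carries $F$ to a regular NTR process if and only if $F$ is a Dirichlet process or a beta $(-\alpha,\alpha)$ process.*

PROOF. Such a map reverses ranks, so necessity follows from Theorem 1. Conversely, in these two cases (6) holds with $\tilde F$ distributed as $F$. Couple the processes so that $\tilde R=1-R$. The correspondence $t\mapsto s$ between the two times of a gap is a decreasing bijection between dense subsets of $(0,\infty)$. It extends to the required homeomorphism. □

REMARK 2. For the Dirichlet process the deterministic map $t\mapsto-\log(1-e^{-t})$ will do. It is the only decreasing homeomorphism that preserves the exponential law. For the beta $(-\alpha,\alpha)$ process,
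$$\mathbb P\{T_1>t\mid T_1=T_2\}=e^{-\phi(2)t}=e^{-(1+\alpha)t},\tag{16}$$
and that map does not preserve this law. So the time change is necessarily random, which is why this family is absent from the classical characterizations.

REMARK 3. Condition (4) was used only to show that the jump times are dense and to prove Lemma 3.1. Theorem 1 therefore holds for any two processes with Lévy densities and dense jump times that satisfy the conclusion of that lemma. We do not know whether it holds with no regularity at all.

## 5 Uniform rankings

When the ranking is uniform, regularity can be proved, and no assumption on the Lévy measure is needed.

**THEOREM 2.** *Let $F$ be any NTR process in the sense of section 2. Then $\pi(\mathbf m\mid\mathbf p)=1/n(\mathbf p)!$ for all $n$, $\mathbf p$ and $\mathbf m$ if and only if $F$ is a Dirichlet process or a beta $(-\alpha,\alpha)$ process with $0<\alpha<1$.*

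PROOF. Sufficiency is again (2) and (3). Suppose that $\pi$ is symmetric. Then (6) holds with $\tilde F$ distributed as $F$. By Theorem 1 it suffices to show that $F$ is regular.

*Step 1: comparable small jumps.* List the gap lengths of $R$ in decreasing order and give them i.i.d. uniform labels, independent of the lengths. Arrange intervals of these lengths in the order of their labels. For the resulting set, the mean of $\Pi_m$ is the average of $\pi$ over the permutations of $m$, which is $\pi(m)$. By Proposition 1 we may suppose that $R$ is obtained in this way.

There are infinitely many gaps. By the Glivenko–Cantelli theorem for the labels, almost surely, for any two distinct gaps, the proportion of the gaps longer than $\varepsilon$ that lie between them has a positive limit as $\varepsilon\downarrow0$. In particular no two gaps are adjacent. Hence $H(I,0+)=\infty$ for every $I$, since otherwise $I$ would contain exactly two jump times with positive probability.

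Fix $I\subset(0,t)$. A point $(u,x)$ of $N$ with $x<t$ produces a gap of length between $uS(t)$ and $u$. Consider the gaps lying between two gaps with times in $I$. The preceding paragraph gives, almost surely,
$$\liminf_{\varepsilon\downarrow0}\frac{N(I,\varepsilon)}{N((0,t),\varepsilon/S(t))}>0 .$$
Choose one outcome for which this holds together with the strong laws for $N(I,\cdot)$ and $N((0,t),\cdot)$. It yields constants $c>0$ and $L>1$ such that $H(I,\varepsilon)\ge cH((0,t),L\varepsilon)$ for all small $\varepsilon$.

If (4) failed, we would have $H((0,t),L\varepsilon)/H((0,t),\varepsilon)\to0$. Then $H((0,t),L^{-j})$ would grow faster than any geometric sequence in $j$. This contradicts $H((0,t),\varepsilon)\le t/\varepsilon$. So (4) holds and Lemma 3.1 applies.

*Step 2: the restarted processes have uniform rankings.* Under $\mathbb P_1$, condition on all the lengths, on the chosen gap and its label, and on the gaps to its left and their labels. This determines $(a,A)$. The remaining labels are independent and uniform above the chosen label. Hence $E[\Pi_m(B)\mid a,A]$ is symmetric in $m$. By Lemma 3.1 and (M1), it equals $\pi_t(m)$. So $\pi_t$ is symmetric for almost every $t$, and by continuity for every $t$.

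*Step 3: the Lévy measure has a density.* This is a moment argument in the manner of Fabius (1973). By (1) and Step 2, for almost every $t$ the positive function
$$h(i,j,l)=\kappa_t(i,j+l)\,\pi_t(j,l)$$
is symmetric in $i,j,l\ge1$. Fix such a $t$ and drop it from the notation. For $j\ge2$, compute $h(i+1,1,j-1)/h(i,2,j-1)$ once as written and once with the last argument moved to the front. The result is
$$\frac{\kappa(i+1,j)}{\kappa(i,j+1)}=\frac{x_i}{y_j},\qquad x_i=\frac{\pi(i+1,1)}{\pi(i,2)},\quad y_j=\frac{\pi(1,j-1)}{\pi(2,j-1)}.$$
Since $\kappa(i,j)=\kappa(i+1,j)+\kappa(i,j+1)$, it follows that
$$\kappa(i+1,j)=\frac{x_i}{x_i+y_j}\,\kappa(i,j),\qquad\kappa(i,j+1)=\frac{y_j}{x_i+y_j}\,\kappa(i,j).$$
Comparing the two routes from $\kappa(i,j)$ to $\kappa(i+1,j+1)$ gives $x_{i+1}-x_i=y_{j+1}-y_j$. These differences therefore equal a constant $d$, and $d\ge0$ because all $x_i$ are positive.

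The probability measure proportional to $u(1-u)^2\rho(du)$ thus has $k$th moment
$$\prod_{i=0}^{k-1}\frac{x_1+id}{x_1+y_2+id}.$$
If $d>0$ it is a beta law, so $\rho$ has a density.

If $d=0$, then $\rho$ is concentrated at one point $u_0$. The identity $h(i,1,1)=h(1,i,1)$ then gives $\pi(i,1)=\pi(1,1)w^{i-1}$, where $w=u_0/(1-u_0)$. But $\pi(i,1)$ is the mean of $\sum(b-a)^i(1-b)$, the sum being over the gaps of the restarted process. By uniqueness of moments, all these gaps would have length $w$. This is impossible because there are infinitely many of them. Hence $F$ is regular. □

## 6 Spatial NTR processes and species sampling models

James (2005, sections 3 and 5.6) attaches marks in a Polish space to the atoms of $F$. Under his independent specification $F_0(dt,dx)=F_0(dt)P_0(dx)$, with $P_0$ non-atomic, the marks are i.i.d. with law $P_0$ and independent of $N$. The marginal distribution of the marks is an NTR species sampling model. For a sample $(T_i,X_i)$, let $X_j^*$ be the mark of the $j$th block, in increasing order of time. Then
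$$\mathbb P\{X_{n+1}\in dx\mid\mathbf X,\mathbf m\}=\Bigl(1-\sum_jp_j\Bigr)P_0(dx)+\sum_jp_j\,\delta_{X_j^*}(dx),\qquad p_j=\frac{\pi(\dots,m_j+1,\dots)}{\pi(m_1,\dots,m_k)}.\tag{17}$$
Theorem 2 identifies the cases in which the ranks of the times carry no information about the next mark.

**Corollary 6.1** *Consider a spatial NTR process with this independent specification, whose time marginal $F$ is as in section 2. The prediction rule (17) does not depend on the ranking $\mathbf m$, for every $n$, if and only if $F$ is a Dirichlet process or a beta $(-\alpha,\alpha)$ process.*

PROOF. If $\pi$ is symmetric, the weight given to each block does not depend on the ranking. Conversely, suppose that these weights do not depend on the ranking. Every $m$ with $k$ parts is reached from $1^k$ by increasing one part at a time. So $\pi(m)$ is $\pi(1^k)$ times a product of weights, and this product is unchanged when the parts are permuted. Hence $\pi$ is symmetric and Theorem 2 applies. □

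REMARK 4. James (2005, section 5) suggests that the Dirichlet process may be the only NTR process that is itself a species sampling model. For the class considered here, this follows at once from Theorem 2. Atom locations that are i.i.d. and independent of the weights give a uniform ranking. They also make $T_1$ independent of the event $\{T_1=T_2\}$, which by (16) excludes the beta $(-\alpha,\alpha)$ process.

## References

- BOBECKA, K. AND WESOŁOWSKI, J. (2007). The Dirichlet distribution and process through neutralities. *J. Theoret. Probab.* **20** 295–308.
- DARROCH, J. N. AND RATCLIFF, D. (1971). A characterization of the Dirichlet distribution. *J. Amer. Statist. Assoc.* **66** 641–643.
- DOKSUM, K. A. (1974). Tailfree and neutral random probabilities and their posterior distributions. *Ann. Probab.* **2** 183–201.
- FABIUS, J. (1973). Two characterizations of the Dirichlet distribution. *Ann. Statist.* **1** 583–587.
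- FERGUSON, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.
- GNEDIN, A. V. (1997). The representation of composition structures. *Ann. Probab.* **25** 1437–1450.
- GNEDIN, A. V. (2010). Regeneration in random combinatorial structures. *Probab. Surv.* **7** 105–156. arXiv:0901.4444.
- GNEDIN, A. V. AND PITMAN, J. (2005). Regenerative composition structures. *Ann. Probab.* **33** 445–479.
- HJORT, N. L. (1990). Nonparametric Bayes estimators based on beta processes in models for life history data. *Ann. Statist.* **18** 1259–1294.
- HUDSON, W. N. AND TUCKER, H. G. (1975). Equivalence of infinitely divisible distributions. *Ann. Probab.* **3** 70–79.
- JAMES, I. R. (1975). Multivariate distributions which have beta conditional distributions. *J. Amer. Statist. Assoc.* **70** 681–684.
- JAMES, I. R. AND MOSIMANN, J. E. (1980). A new characterization of the Dirichlet distribution through neutrality. *Ann. Statist.* **8** 183–189.
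- JAMES, L. F. (2005). Poisson calculus for spatial neutral to the right processes. Manuscript dated June 26, 2005, to which the section numbers above refer. A different version appeared in *Ann. Statist.* **34** (2006) 416–440.
- PITMAN, J. (1997). Partition structures derived from Brownian motion and stable subordinators. *Bernoulli* **3** 79–96.
- PITMAN, J. AND YOU, Z. (2021). The range of a self-similar additive gamma process is a scale invariant Poisson point process. arXiv:2111.09409.
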